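\documentclass[11pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\matX}{\mathbf{X}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\ul}[1]{\underline{#1}}

\title{A Short Proof of the Non-Uniform Recovery Guarantees for Finding a Subset of Non-defective Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
In non-defective subset recovery, pooled tests on $N$ items, of which $K$ are defective, are used to select $L$ items that are all non-defective. Sharma and Murthy bounded the number of tests that their row based and column based algorithms need for this task. Their theorem concerns a fixed set of $K\ge 2$ defective items, i.i.d.\ Bernoulli pools of a prescribed density, and additive and dilution noise with probabilities below $1/2$. In this paper, we give a short, self-contained proof of that theorem under the same assumptions, with smaller constants and a smaller bound on the probability of error. The proof is one first moment calculation: a decoding error forces at least $N-K-L+1$ pairs of items to be ranked in the wrong order, and each such pair is exponentially unlikely. An exchange argument then gives their guarantees for two linear programming decoders, without duality. We also show that the stated extension to all defective sets simultaneously fails for the row based algorithm when the dilution probability lies between $1/e$ and $1/2$.
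\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing \cite{Dorfman,AJS} seeks information about $K$ defective items, hidden among $N$, by testing several items at once. An ideal test is positive exactly when its pool contains a defective item, while a real test may err in either direction. In the non-adaptive version with random pooling, all the pools are drawn at random before any outcome is seen \cite{AS,CJSA}.

The usual goal is to find the defective set. Sharma and Murthy \cite{SM,SMinfo} studied the less demanding goal of finding $L$ \emph{non-defective} items, which arises, for instance, when a radio needs only a few vacant frequency bands. In \cite{SM}, they proposed two algorithms, {\bf RoAl} and {\bf CoAl}, that give each item a score and return the $L$ best. Their main result \cite[Theorem~1]{SM} is a non-asymptotic bound on the number of tests that these algorithms need for a given defective set.\footnote{All references to the statements and proofs in \cite{SM} are to its arXiv version.} For fixed noise levels, and $L/(N-K)$ bounded away from one, the bound is $O(K\log K)$ however large $N$ is.

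The only earlier proof of this theorem that we know of is that of Sharma and Murthy. It starts from the observation that a wrongly selected item scores at least as high as $N_0\triangleq N-K-L+1$ non-defective items. It then places a threshold between the mean scores of the two kinds of items, applies Bernstein's inequality on each side, and takes a union bound over all $N_0$-subsets of the non-defective items. The last step needs the joint distribution of $N_0$ scores, which are dependent. We keep the starting observation and replace the remaining steps by counting wrongly ordered \emph{pairs}.

The tools that we use are standard. Bounding the difference of two scores and summing over pairs is a familiar way to prove exact recovery; see Shah and Wainwright \cite{SW} for ranking, and Li \emph{et al.}\ \cite{LSLM} for quantitative group testing. Used alone, that union bound costs a factor $K(N-K)$ and would give $O(K\log N)$ tests here. Controlling the number of misclassified items through its mean is the method of Scarlett and Cevher \cite{SC} and Scarlett \cite{Scarlett} for approximate recovery with threshold decoders. Our proof combines these two ideas: it applies Markov's inequality to the number of wrongly ordered pairs, a count of the Mann--Whitney type \cite{MW}. Other one-sided recovery criteria have been studied by McMorrow and Scarlett \cite{MS}.

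The contributions of this paper, all for the model of Section~\ref{sec:model}, are the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{SM} in full, by one calculation that covers both algorithms and involves only two scores at a time. The constants $48e^2$ and $8e^2$ of \cite{SM} both become $32$, and one of the two terms in the error bound disappears.
\item We deduce the guarantees for the linear program (LP) based algorithms {\bf RoLpAl} and {\bf CoLpAl} \cite[Theorems~2 and~3]{SM} from the same count.
\item These guarantees are for a given defective set. We show that the uniform version stated in \cite[Corollary~1]{SM} does not hold for {\bf RoAl} when the dilution probability is in $(1/e,1/2)$.
\end{itemize}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:results} states the algorithms and theorems. Section~\ref{sec:disc} compares them with \cite{SM}. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

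\noindent\textbf{Notation:}
We write $[N]=\{1,\ldots,N\}$, underline vectors, and use $\mc{B}(p)$ for the Bernoulli distribution with mean $p$. The symbol $\vee$ stands for boolean OR. Logarithms are natural.

\section{Signal Model}
\label{sec:model}

We use the model of \cite{SM}. Throughout,
\begin{align}\label{eq:params}
K\ge 2,\qquad 1\le L\le N-K,\qquad 0\le u,q<\tfrac12,\qquad p=\frac{1}{(1-u)K}.
\end{align}
The defective set $S_d\subset[N]$ has $K$ elements and is fixed before the tests are drawn. The test matrix $\matX\in\{0,1\}^{M\times N}$ has entries $X_{lk}\sim\mc{B}(p)$, where $X_{lk}=1$ means that item $k$ is in pool $l$. The outcome of test $l$ is
\begin{align}\label{eq:model}
Y_l=w_l\vee\bigvee_{i\in S_d}D_{li}X_{li},
\end{align}
where $w_l\sim\mc{B}(q)$ is the additive noise and $D_{li}\sim\mc{B}(1-u)$ models dilution. All the variables $X_{lk}$, $D_{li}$ and $w_l$ are independent.

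For this value of $p$, the parameters $\Gamma$ and $\gamma_0$ of \cite{SM}, and the weight $\psi_*$ used there for {\bf CoAl}, are
\begin{align*}
\Gamma\triangleq(1-q)\Big(1-\frac1K\Big)^{K},\qquad
\gamma_0\triangleq\frac{u}{1-1/K},\qquad
\psi_*\triangleq\frac{\gamma_0\Gamma}{1-\gamma_0\Gamma}.
\end{align*}
We need only the following elementary facts about the model. Part (a) is also in \cite[Lemma~1]{SM}.

\begin{lemma}\label{lem:facts}
\begin{enumerate}[(a)]
\item The probability $\pi_k\triangleq\mb{P}(Y_l=0\mid X_{lk}=1)$ equals $\Gamma$ for $k\notin S_d$, and $\gamma_0\Gamma$ for $k\in S_d$.
\item $\Gamma\ge(1-q)/4$, \ $0\le\gamma_0<1$, \ and \ $0\le\psi_*<1$.
\end{enumerate}
\end{lemma}
These are checked in Appendix~\ref{app:facts}.

\section{Algorithms and Main Results}
\label{sec:results}

All the algorithms below are due to Sharma and Murthy \cite{SM}. Each returns a set $\hat S_L$ of $L$ items, and the error event is $\mc{E}\triangleq\{\hat S_L\cap S_d\ne\emptyset\}$. Ties may be broken in any way.

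\subsection{Row and Column Based Algorithms}

An item gains one point for each negative pool that contains it, and loses $\psi\ge0$ points for each positive one.

\begin{framed}
\noindent{\bf RoAl} ($\psi=0$) and {\bf CoAl} ($\psi=\psi_*$):
\begin{itemize}
\item Set $W_l=1$ if $Y_l=0$, and $W_l=-\psi$ if $Y_l=1$.
\item Give item $k$ the score $\mc{T}(k)\triangleq\sum_{l=1}^M X_{lk}W_l$.
\item Return $L$ items with the highest scores.
\end{itemize}
\end{framed}

To state the main result, recall that $N_0=(N-K)-(L-1)$, and let
\begin{align*}
B_\psi\triangleq\frac{K(1-u)}{(1-q)(1-\gamma_0)^2(1+\psi)}.
\end{align*}

\begin{theorem}\label{thm:main}
(Non-uniform recovery with {\bf RoAl} and {\bf CoAl})
Assume (\ref{eq:params}), and let $0\le\psi\le\psi_*$. For a given defective set and every $M\ge1$, the above algorithm satisfies
\begin{align}\label{eq:pe}
\mb{P}(\mc{E})\le K\,\frac{N-K}{N_0}\,\exp\Big(-\frac{M}{32B_\psi}\Big).
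\end{align}
In particular, if $c_0>0$ and
\begin{align}\label{eq:M}
M\ge(1+c_0)\,B_\psi\left(\frac{C_{a1}\log\big[K\binom{N-K}{L-1}\big]}{(N-K)-(L-1)}+C_{a2}\log K\right)
\end{align}
with $C_{a1}=C_{a2}=32$, then $\mb{P}(\mc{E})\le K^{-c_0}$.
\end{theorem}

For $\psi\in\{0,\psi_*\}$, condition (\ref{eq:M}) is the hypothesis of \cite[Theorem~1]{SM}, whose conclusion is
\begin{align*}
\mb{P}(\mc{E})<\Big[K\tbinom{N-K}{L-1}\Big]^{-c_0}+K^{-c_0}.
\end{align*}
Theorem~\ref{thm:main} therefore contains that theorem. We prove it in Section~\ref{sec:prf1}.

\subsection{Linear Program Relaxation Based Algorithms}

The LP based algorithms replace the indicator vector of $\hat S_L$ by a fractional vector $\ul z$. In terms of the scores, they solve
\begin{align}\label{eq:lp}
\text{minimize}\quad\sum_{k=1}^N\mc{T}(k)\big(1-\ul z(k)\big)
\qquad\text{subject to}\quad \ul z\in[0,1]^N,\quad\sum_{k=1}^N\ul z(k)\le L.
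\end{align}
This is the program {\bf LP2} of \cite{SM}. For $\psi=0$, it is their {\bf LP0} with the slack variables eliminated.

\begin{framed}
\noindent{\bf RoLpAl} ($\psi=0$) and {\bf CoLpAl} $\big(\psi=\min\{\psi_*,\frac{\Gamma}{2(1-\Gamma)}\}\big)$:
\begin{itemize}
\item Find any optimal solution $\hat{\ul z}$ of (\ref{eq:lp}).
\item Return $L$ items with the largest values of $\hat{\ul z}(k)$.
\end{itemize}
\end{framed}

\begin{theorem}\label{thm:lp}
(Non-uniform recovery with {\bf RoLpAl} and {\bf CoLpAl})
Assume (\ref{eq:params}), and fix the defective set. For $\psi=0$, the LP based algorithm satisfies both conclusions of Theorem~\ref{thm:main}. For $0<\psi\le\psi_*$, it satisfies (\ref{eq:pe}) with the leading factor $K$ replaced by $K+1$, and $\mb{P}(\mc{E})\le K^{-c_0}$ whenever $c_0>0$ and (\ref{eq:M}) holds with $C_{a1}=32$ and $C_{a2}=64$.
\end{theorem}

Since $B_\psi\le B_0$, this contains \cite[Theorems~2 and~3]{SM}. We prove it in Section~\ref{sec:prf2}.

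\section{Discussion on the Theoretical Guarantees}
\label{sec:disc}

The remarks in this section are not used in the proofs.

\begin{enumerate}[(a)]
\item Dependence between the scores: In \cite[Proposition~1]{SM}, the probability that $N_0$ given non-defective items all score below a threshold is taken to be a product. These scores are independent given the test outcomes, but not unconditionally. Indeed, for distinct $j,j'\notin S_d$,
\begin{align*}
\mathrm{Cov}\big(\mc{T}(j),\mc{T}(j')\big)=Mp^2\,\mathrm{Var}(W_1)=Mp^2(1+\psi)^2\,\Gamma(1-\Gamma)>0.
\end{align*}
That route thus needs a further step, such as conditioning on the outcomes and controlling the number of negative tests. Our count uses linearity of expectation, so the issue does not arise.

\item Variation of $M$ with $L$: Let $\zeta=(L-1)/(N-K)$. By (\ref{eq:pe}), the probability of error is at most $\epsilon$ once
\begin{align*}
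M\ge32B_\psi\log\frac{K}{(1-\zeta)\epsilon}.
\end{align*}
The binomial coefficient in (\ref{eq:M}) plays no part in the probabilistic argument. It enters only in the last step, to recover the form used in \cite{SM}.

\item Uniform recovery: Corollary~1 of \cite{SM} modifies (\ref{eq:M}) by inserting a factor $\binom NK$ in the first logarithm and changing the final $\log K$ to $\log N$. With both constants equal to $32$, the last step of our proof then gives $\mb{P}(\mc{E})\le N^{-c_0}$ for each fixed defective set. The corollary is presented, however, as a uniform guarantee, in which one draw of $\matX$ serves all defective sets. In that sense it is false for {\bf RoAl} when $1/e<u<1/2$, whatever the constants; see Appendix~\ref{app:uniform}.
\end{enumerate}

\section{Proofs of the Main Results}
\label{sec:proofs}

Call a pair $(i,j)$, with $i\in S_d$ and $j\notin S_d$, \emph{inverted} if $\mc{T}(j)\le\mc{T}(i)$.

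\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:prf1}

If $\hat S_L$ contains a defective item $i$, then it omits at least $N_0$ non-defective items, and each of these forms an inverted pair with $i$. Markov's inequality for the number of inverted pairs gives
\begin{align}\label{eq:markov}
\mb{P}(\mc{E})\le\frac1{N_0}\sum_{i\in S_d}\sum_{j\notin S_d}\mb{P}\big(\mc{T}(j)\le\mc{T}(i)\big).
\end{align}

Fix $i\in S_d$ and $j\notin S_d$. The difference $\mc{T}(j)-\mc{T}(i)$ is a sum of $M$ independent copies of
\begin{align*}
Z\triangleq(X_{1j}-X_{1i})W_1\in[-1,1].
\end{align*}
Put $a\triangleq p\Gamma(1+\psi)$ and $\delta\triangleq1-\gamma_0\in(0,1]$. For every item $k$, we have $\gamma_0\Gamma\le\pi_k\le\Gamma$, and $\psi\le\psi_*$ gives $\psi(1-\pi_k)\le\pi_k$. Hence
\begin{align}\label{eq:moments}
\mb{E}[X_{1k}W_1]=p\big(\pi_k-\psi(1-\pi_k)\big)\ge0,\qquad
\mb{E}[X_{1k}W_1^2]=p\big(\pi_k+\psi^2(1-\pi_k)\big)\le a.
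\end{align}
Thus $\mb{E}Z=p(1+\psi)(\pi_j-\pi_i)=a\delta$ and $\mb{E}Z^2\le\mb{E}[(X_{1j}+X_{1i})W_1^2]\le2a$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
\begin{align}\label{eq:pair}
\mb{P}\big(\mc{T}(j)\le\mc{T}(i)\big)\le\big(\mb{E}\,e^{-\delta Z/4}\big)^M
\le\Big(1-\frac{a\delta^2}{4}+\frac{a\delta^2}{8}\Big)^M\le e^{-Ma\delta^2/8}.
\end{align}
Since $\Gamma\ge(1-q)/4$, we have $a\delta^2\ge1/(4B_\psi)$. Substituting (\ref{eq:pair}) in (\ref{eq:markov}) proves (\ref{eq:pe}).

Finally, let $R\triangleq K(N-K)/N_0\ge K$. Because $\binom{N-K}{L-1}=\binom{N-K}{N_0}\ge\big(\frac{N-K}{N_0}\big)^{N_0}$, condition (\ref{eq:M}) implies $M\ge32(1+c_0)B_\psi\log R$. Then (\ref{eq:pe}) gives $\mb{P}(\mc{E})\le R^{-c_0}\le K^{-c_0}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lp}}
\label{sec:prf2}

Suppose that $\hat S_L$ contains a defective item $i$, and let $j$ be any of the at least $N_0$ non-defective items outside $\hat S_L$. Then $\hat{\ul z}(j)<1$, for otherwise $L+1$ entries of $\hat{\ul z}$ would equal $1$. There are two cases.
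\begin{itemize}
\item If $\hat{\ul z}(i)>0$, a small amount can be moved from entry $i$ to entry $j$ without losing feasibility. Optimality forces $\mc{T}(j)\le\mc{T}(i)$.
\item If $\hat{\ul z}(i)=0$, all entries outside $\hat S_L$ vanish too, so $\sum_k\hat{\ul z}(k)\le L-1$. Entry $j$ can then be increased on its own, and optimality forces $\mc{T}(j)\le0$.
\end{itemize}
For $\psi=0$, all scores are nonnegative, so $(i,j)$ is inverted in both cases. Thus (\ref{eq:markov}) holds, and the previous proof applies unchanged.

For $\psi>0$, introduce a fictitious item $0$ that is in no pool, so that $\mc{T}(0)=0$. By the two cases above, (\ref{eq:markov}) holds with $i$ ranging over $S_d\cup\{0\}$. For $i=0$ we have $Z=X_{1j}W_1$, and (\ref{eq:moments}) gives $\mb{E}Z\ge a\delta$ and $\mb{E}Z^2\le a$. So (\ref{eq:pair}) holds for $i=0$ as well, which proves (\ref{eq:pe}) with leading factor $K+1$. As $\log(K+1)\le2\log K$, the last step of the previous proof now applies with $R=(K+1)(N-K)/N_0$ and $C_{a2}=64$. \hfill$\blacksquare$

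\section{Conclusions}
\label{sec:concl}

For a given defective set, the guarantees of Sharma and Murthy for {\bf RoAl}, {\bf CoAl}, {\bf RoLpAl} and {\bf CoLpAl} all follow from the expected number of inverted pairs. The saving over full recovery has a simple source: an error needs $N_0$ inverted pairs rather than one, and dividing by $N_0$ cancels the population size when $L/(N-K)$ stays away from one. The noise model enters only through two moments of a single test, so the argument may be useful for other score based decoders. We have not determined how many tests these algorithms need for uniform recovery.

\appendix

\subsection{Proof of Lemma~\ref{lem:facts}}
\label{app:facts}

By (\ref{eq:model}), $Y_l=0$ exactly when $w_l=0$ and all $K$ products $D_{li}X_{li}$ vanish. These events are independent, and each product vanishes with probability $1-(1-u)p=1-1/K$. So $\mb{P}(Y_l=0)=\Gamma$. Conditioning on $X_{lk}=1$ changes nothing if $k\notin S_d$, and replaces one factor $1-1/K$ by $u$ if $k\in S_d$. This proves (a). Part (b) follows from $\gamma_0\le2u<1$ and $1/4\le(1-1/K)^K<1/2$. \hfill$\blacksquare$

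\subsection{A counterexample to uniform recovery with {\bf RoAl}}
\label{app:uniform}

Let $N=K^2$ and $L=\lceil N/2\rceil$. The number of tests required by \cite[Corollary~1]{SM} is then $O(K\log K)$, so $M=\lceil CK\log K\rceil$ meets its hypothesis for a large enough constant $C$.

\begin{proposition}
Fix $1/e<u<1/2$, $0\le q<1/2$ and $C>0$. Take $N$, $L$ and $M$ as above, and $p$ as in (\ref{eq:params}). One can choose a set $S_d$ of size $K$, as a function of $\matX$ alone, so that {\bf RoAl} fails with probability tending to one as $K\to\infty$.
\end{proposition}

\begin{proof}
Let $m=Mp=\Theta(\log K)$, and let $A$ be the set of pools containing item $1$. Any other item shares a pool with item $1$ with probability at most $Mp^2=o(1)$. By the inequalities of Chebyshev and Markov, the following event has probability $1-o(1)$: $\big||A|-m\big|\le m^{2/3}$, and at least $K-1$ of the items $2,\ldots,2K$ lie in no pool of $A$. On this event, let $S_d$ consist of item $1$ and the first $K-1$ such items. Otherwise, let $S_d=[K]$.

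Condition on column $1$, and on the entries of columns $2,\ldots,2K$ in the rows of $A$. These determine $S_d$ and whether the above event holds; suppose that it does. The remaining entries and the noise keep their original joint distribution. The tests are therefore independent. Each is negative with probability $(1-q)u$ if it is in $A$, and $(1-q)(1-1/K)^{K-1}$ if it is not. Hence $\mc{T}(1)$, and $\mc{T}(j)$ for each $j>2K$, are sums of independent Bernoulli variables with respective means
\begin{align*}
(1+o(1))(1-q)\,m\,u\qquad\text{and}\qquad(1+o(1))(1-q)\,m/e.
\end{align*}
Let $\tau=(1-q)m(u+1/e)/2$. The variances are at most the means and $u>1/e$, so Chebyshev's inequality gives $\mb{P}(\mc{T}(1)\le\tau)=O(1/m)$ and $\mb{P}(\mc{T}(j)\ge\tau)=O(1/m)$. By Markov's inequality, with probability $1-o(1)$ we have $\mc{T}(1)>\tau$ while at most $N/4$ of the items $j>2K$ reach $\tau$. For large $K$, at most $2K+N/4<L$ items then score as high as item $1$, so {\bf RoAl} returns this defective item.
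\end{proof}

\end{document}
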